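# A Perceptron Convergence Theorem for the Bayes Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayes Point Machine estimates the centre of mass of version space from a billiard trajectory, under the assumption that the billiard is ergodic. We show that this assumption fails on an open set of training sets. We then prove that it is not needed: if the velocity is redrawn at suitable random times, each redraw reduces the relative entropy to the posterior by a factor 2/3, for every kernel and every separable training set. With a simple change in the law of rebound, a sample from the posterior costs $\tilde O(1/\gamma^2)$ bounces, where $\gamma$ is the margin. The bound is independent of the dimension and needs no warm start. Up to logarithms it equals the classical perceptron bound for finding a single consistent classifier, and we show that it is optimal in an oracle model. We obtain dimension-free algorithms for the Bayes point and for the volume of version space. We also obtain a sampler for Gaussian process classification whose cost, after one factorisation, is nearly linear in the size of the kernel matrix.

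## 1 Introduction

If a training set is separable with margin $\gamma$, the perceptron finds a point of version space after at most $1/\gamma^2$ updates, whatever the dimension [15]. Bayesian learning asks for much more: a *typical* point of version space, its centre of mass, or its volume. Following Ruján [18], Herbrich, Graepel and Campbell [9] proposed to compute the centre of mass, which they use as the Bayes point, by playing billiards in kernel space. They assumed ergodicity and named it as an open question. They also remarked that the volume of version space, which controls their generalisation bound, is hard to estimate. The provably correct samplers developed since then take a number of steps polynomial in the dimension, which in kernel space is typically the sample size $\ell$.

We show that, measured in perceptron updates, Bayesian learning costs almost nothing extra. Started near the Support Vector Machine (SVM) solution, a variant of the kernel billiard comes within total variation distance $\delta$ of the posterior after

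$$O\left(\frac{\sqrt{\ln \ell}}{\gamma^2}\,\ln\frac{\ln 2\ell}{\gamma\delta}\right)$$

bounces in expectation. Each bounce adds a multiple of one training example to the velocity and costs $O(\ell)$ operations. The proof has two parts. An entropy inequality shows that logarithmically many redraws of the velocity suffice. A momentum argument, modelled on the perceptron proof, bounds the number of bounces between redraws.

In Section 2 we review existing approaches and show that the deterministic billiard can fail. Section 3 describes the algorithm. Section 4 contains the main bounds and their applications, Section 5 treats soft boundaries, and Section 6 gives the lower bound. The longer proofs are in the appendix.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\Gamma$ for the standard Gaussian measure on $\mathbb R^n$, $\mathrm{KL}$ for relative entropy and $H$ for differential entropy. The symbol $\tilde O$ hides logarithmic factors. Operations are counted in exact real arithmetic, with elementary functions and scalar random draws at unit cost.

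## 2 Approaches to Sampling Version Space

Let $(x_i,y_i)$, $i=1,\dots,\ell$, be a training set with $\ell\ge2$ and $y_i=\pm1$. Let $\phi$ be the feature map of a kernel, normalised so that $|\phi(x)|=1$. Put $a_i=y_i\phi(x_i)$ and $G_{ij}=\langle a_i,a_j\rangle$. We work in a space $\mathbb R^n$ containing the $a_i$. One can always take their span, so that $n\le\ell$. The *version space* is the cone

$$V=\{w:\langle a_i,w\rangle>0,\ i=1,\dots,\ell\}.$$

A unit vector $u$ has *margin* $\gamma>0$ if $\langle a_i,u\rangle\ge\gamma$ for all $i$. We assume that such a vector, for instance the SVM solution, is given.

The *posterior* $Q$ is the prior $\Gamma$ conditioned on $V$. Under $Q$ the direction $w/|w|$ is uniform on $V\cap S^{n-1}$ and independent of $|w|$. Hence the mean $w_{\rm cm}$ of $Q$ is a positive multiple of the centre of mass used in [9], and defines the same classifier. The quantity $D=\ln(1/\Gamma(V))$ is the effective VC dimension of [9]. For every probability measure $\rho$ on $V$,

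$$\mathrm{KL}(\rho\|\Gamma)=\mathrm{KL}(\rho\|Q)+D.\tag{1}$$

### 2.1 Deterministic Billiards

The ideal billiard of [9] moves at unit speed along great circles in $V\cap S^{n-1}$ and is reflected at the walls. Flat billiards give reason to hope that it is ergodic. Topologically generic polygons are ergodic [10], and a recent preprint proves this for all irrational triangles [16]. On the sphere, however, ergodicity can fail robustly.

**Theorem 1.** *Let $n=\ell\ge3$, let the $a_i$ be linearly independent, and suppose that all $G_{ij}>0$. Then there are a two-dimensional subspace $E$ with $w_{\rm cm}\notin E$, and a set of initial conditions of positive measure, for which every limit point of the time average of the spherical billiard lies in $E\setminus\{0\}$.*

The proof is in Appendix A.3. The hypothesis is an open condition, and it holds for all linearly independent data with margin above $1/\sqrt2$. For orthonormal $a_i$ the failure is even almost sure. There the time average of the $i$-th coordinate is $\frac2\pi(w_i^2+v_i^2)^{1/2}$, where $(w,v)$ is the initial condition, whereas $w_{\rm cm}$ has equal coordinates.

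### 2.2 Markov Chains

Random walks were applied to version space in [7]. For a Gaussian restricted to a convex set containing the unit ball, they need $\tilde O(n^2)$ membership tests from a warm start and $\tilde O(n^3)$ for the first sample [4]. The cost of the first sample has since been made subcubic [11]. Interior point walks such as [6] are insensitive to the shape of the body, but they take polynomially many steps in $n$ and solve linear systems at each step.

Billiards with random redirection appear as the billiard walk [8] and as exact Hamiltonian Monte Carlo for truncated Gaussians [17]. The pseudocode in [9] also redraws the direction, as a safeguard when no wall lies ahead. The mixing bound in [3] assumes a warm start and a bound on the number of reflections. Relaxation times in $L^2$ for randomised billiards are obtained in [5]. We know of no earlier bound on the total work of a version space sampler that is free of polynomial dependence on both $n$ and $\ell$.

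## 3 Playing Billiards in Rounds

It will be useful to allow walls that miss the origin. In Lemmas 1 and 2 and Theorems 2 and 3, $V$ may be any nonempty polyhedron

$$V=\{w:\langle a_i,w\rangle>b_i,\ i=1,\dots,\ell\},\qquad |a_i|=1,$$

with repeated walls removed. The definitions of $Q$ and $D$, and Equation (1), are unchanged. A *round* starting at $w\in V$ has three steps.

1. Draw a velocity $v\sim\Gamma$ and, independently, a time $\tau$ with density $\cos t$ on $[0,\pi/2]$. Note that $\mathbb E\tau=\pi/2-1$.

2. Move according to $\dot w=v$, $\dot v=-w$. On reaching wall $i$ with normal speed $s=-\langle a_i,v\rangle>0$, update
$$v\leftarrow v+Ja_i,\qquad J=s+\sigma(s).\tag{2}$$

3. Return $w(\tau)$ and discard the velocity.

The *wall law* $\sigma$ gives the outgoing normal speed. We consider the *mirror law* $\sigma(s)=s$ and the *bumper law*, defined by

$$e^{-\sigma(s)^2/2}=1-e^{-s^2/2}.\tag{3}$$

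With the mirror law this is the dynamics of [17]. In a cone, $w(t)/|w(t)|$ then traces a spherical billiard path. Moreover $w(t)/\cos t$, as a function of $\tan t$, is the straight-line billiard that is implemented in [9].

The weakness of the mirror law is that a grazing ball can bounce very often while barely changing its velocity. The bumper law sends slow arrivals away quickly, and it does so without disturbing the posterior. The next two lemmas are proved in Appendix A.

**Lemma 1.** *For either wall law and almost every initial condition, the motion is defined for all times and has finitely many bounces in bounded intervals. It is an invertible flow preserving $Q\otimes\Gamma$. Under this measure the expected number of bounces per unit time is the same for both laws.*

**Lemma 2.** *Under the bumper law, every bounce has $J\ge2\sqrt{2\ln2}>2.35$.*

It suffices to store the inner products of $w$ and $v$ with the $a_i$ (see Algorithm 1). A bounce then uses one column of $G$ and $O(\ell)$ operations. A new velocity costs $O(\ell n)$ operations, given a factorisation $G=AA^T$ with $A\in\mathbb R^{\ell\times n}$.

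For version space we start from a random perturbation of a multiple of $u$. Put

$$\kappa=\min\left\{\frac{2\ln2\ell}{\gamma^2},\ n\ln\frac3\gamma\right\}.\tag{4}$$

**Lemma 3.** *The following two laws are supported in version space, and at least one of them satisfies $\mathrm{KL}(\rho_0\|\Gamma)\le\kappa$:*

- *the law of $Ru+g$ conditioned on $V$, where $g\sim\Gamma$ and $R=\sqrt{2\ln2\ell}/\gamma$;*
- *the uniform law on the cube $\sqrt n\,u+(-\gamma,\gamma)^n$.*

*Proof.* The point $Ru+g$ violates a given constraint with probability at most $\frac12e^{-R^2\gamma^2/2}=1/(4\ell)$. It therefore lies in $V$ with probability $p\ge3/4$, so the first law can be sampled by rejection. Its density with respect to $\Gamma$ is $p^{-1}e^{R\langle u,w\rangle-R^2/2}$ on $V$. Since $R\ge1.66$, its relative entropy is at most

$$\ln\tfrac43+\tfrac12R^2+\tfrac43R/\sqrt{2\pi}\le R^2.$$

The cube lies in the open ball of radius $\gamma\sqrt n$ about $\sqrt n\,u$, which is contained in $V$. Its relative entropy is $\frac n2(1+\gamma^2/3)+\frac n2\ln2\pi-n\ln2\gamma\le n\ln(3/\gamma)$. □

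We use the first law if the first term attains the minimum in (4), and the second law otherwise.

## 4 Bounds on the Running Time

We first bound the number of rounds. An $L^2$ estimate would lose a factor of order $\kappa$ from our starting laws, so we need contraction in entropy. For smooth convex potentials, Lu [12] obtained such estimates for kinetic dynamics by differentiating a Wasserstein distance. Versions for randomised Hamiltonian Monte Carlo are given in [13, 14]. We take from this line of work the idea of comparing the second time derivative of a transport cost with the entropies of position and velocity. Our proof is self-contained and covers hard walls, including rebounds that do not conserve energy.

**Theorem 2.** *Let $V$ be any nonempty polyhedron. If a round with either wall law starts from the law $\rho$ and ends with the law $\rho'$, then*

$$\mathrm{KL}(\rho'\|Q)\le\tfrac23\,\mathrm{KL}(\rho\|Q).$$

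The proof is in Appendix B.2.

A bound on rounds is not yet a bound on work, and the early rounds are far from equilibrium. The following observation controls them. Suppose that $K=\mathrm{KL}(\rho\|\Gamma)<\infty$. By Lemma 1 and (1), the law of $(w(t),v(t))$ has relative entropy exactly $K$ with respect to $\Gamma\otimes\Gamma$, for every $t$. Apply the inequality $\mathbb Ef\le K+\ln\int e^f\,d(\Gamma\otimes\Gamma)$ to linear functions and to $f=(|w|^2+|v|^2)/4$. This gives

$$|\mathbb Ew(t)|,\ |\mathbb Ev(t)|\le\sqrt{2K},\qquad \mathbb E|w(t)|^2+\mathbb E|v(t)|^2\le4K+4n\ln2.\tag{5}$$

**Theorem 3.** *Let $N$ be the number of bounces in a round with the bumper law, started from a law $\rho$ on $V$ with $K=\mathrm{KL}(\rho\|\Gamma)<\infty$.*

*(a) If a unit vector $u$ satisfies $\langle a_i,u\rangle\ge\gamma>0$ for all $i$, then $\mathbb EN\le\sqrt K/\gamma$.*

*(b) If $V$ contains the open ball of radius $r$ about $z$, then $\mathbb EN\le(3K+2n+|z|^2)/r$.*

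*Proof.* Let the $j$-th bounce occur at time $t_j$ and have size $J_j$.

(a) Each bounce increases $\langle u,v\rangle$ by at least $\gamma J_j$. Hence

$$\gamma\sum_{t_j\le\tau}J_j\le\langle u,v(\tau)\rangle-\langle u,v(0)\rangle+\int_0^\tau\langle u,w(t)\rangle\,dt.$$

The time $\tau$ is independent of the trajectory, and $\mathbb Ev(0)=0$. By (5) the right side has expectation at most $(1+\mathbb E\tau)\sqrt{2K}<2.23\sqrt K$. Now apply Lemma 2.

(b) On wall $i$ we have $\langle a_i,w-z\rangle\le-r$. Following $\langle w-z,v\rangle$ along the trajectory gives, for every $t$ and either wall law,

$$r\sum_{t_j\le t}J_j\le\int_0^t\big(|v|^2-\langle w-z,w\rangle\big)\,dt'-\Big[\langle w-z,v\rangle\Big]_0^t.\tag{6}$$

Put $t=\tau$ and take expectations. The term at time $0$ has mean zero. Also

$$-\langle w-z,w\rangle\le\tfrac14|z|^2,\qquad -\langle w-z,v\rangle\le|w|^2+|v|^2+\tfrac12|z|^2.$$

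By (5) the right side of (6) has expectation at most $\frac\pi2(4K+4n\ln2)+|z|^2$. Lemma 2 gives the claim. □

We can now state the main result.

**Theorem 4.** *Consider any kernel and any training set with a given vector of margin $\gamma$, and let $0<\delta<1$. Start from the law of Lemma 3 and play $k=\lceil\frac52\ln(\kappa/\delta^2)\rceil$ rounds with the bumper law. Then the law of the final position is within total variation distance $\delta$ of the posterior. The expected total number of bounces is at most*

$$k\,\frac{\sqrt\kappa}{\gamma}=k\,\min\left\{\frac{\sqrt{2\ln2\ell}}{\gamma^2},\ \frac{\sqrt{n\ln(3/\gamma)}}{\gamma}\right\}.$$

*Proof.* Let $\rho_j$ be the law after $j$ rounds. By (1), Lemma 3 and Theorem 2, $\mathrm{KL}(\rho_k\|Q)\le(2/3)^k\kappa\le\delta^2$. Pinsker's inequality gives the first claim. The same results show that $\mathrm{KL}(\rho_j\|\Gamma)\le\kappa$ for all $j$. Theorem 3(a) therefore bounds the expected cost of every round by $\sqrt\kappa/\gamma$. □

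### 4.1 Application to Bayes Point Machines

After these $k$ rounds, averages converge at the Monte Carlo rate, and the original mirror law may be used.

**Corollary 1.** *Let $w_1,\dots,w_m$ be the end points of $m$ further rounds with either wall law. On a suitable probability space there is an event $\mathcal A$ of probability at least $1-\delta$ such that, for every $f\in L^2(Q)$,*

$$\mathbb E\Big[1_{\mathcal A}\Big(\frac1m\sum_{j=1}^mf(w_j)-\int f\,dQ\Big)^2\Big]\le\frac{10}{m}\operatorname{Var}_Qf.$$

*The number $N$ of bounces in these rounds satisfies $\mathbb E[1_{\mathcal A}N]\le m\sqrt D/\gamma\le m\sqrt\kappa/\gamma$.*

*Proof.* By Theorem 4 we can couple the chain with a stationary one so that they coincide on an event $\mathcal A$ of probability at least $1-\delta$.

Apply Theorem 2 to $\rho=(1+\eta g)Q$, where $g$ is bounded with mean zero, and let $\eta\to0$. This shows that a round acts on mean-zero functions in $L^2(Q)$ with norm at most $\theta=\sqrt{2/3}$. The stationary average thus has variance at most $\frac{1+\theta}{1-\theta}\operatorname{Var}_Qf/m$, and $\frac{1+\theta}{1-\theta}<10$.

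The bounce count follows from Theorem 3(a) with $\rho=Q$ and the last statement of Lemma 1. Finally, $D\le\kappa$ by (1) and Lemma 3. □

A standard Gaussian conditioned on a convex set has covariance at most the identity [2]. Taking $f(w)=\langle\phi(x),w\rangle$, we see that on $\mathcal A$ the averaged position reproduces the output of $w_{\rm cm}$ at every test point $x$ with mean squared error at most $10/m$. Accuracy $\eta$ thus costs $\tilde O(1/(\gamma\eta)^2)$ bounces.

### 4.2 Application to the Volume of Version Space

The generalisation bound of [9] for the Bayesian classifier can also be evaluated at a dimension-free cost.

**Corollary 2.** *For $0<\eta\le1$, one can estimate $D$ to within $\pm\eta$, with probability at least $3/4$, using $\tilde O(\gamma^{-4}\eta^{-2})$ bounces in expectation.*

*Proof.* For $\theta\ge0$ let $Z(\theta)=\Gamma(V-\theta u)$, and let $Q_\theta$ be $\Gamma$ conditioned on $V-\theta u$. Differentiation gives

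$$(\ln Z)'=\mathbb E_{Q_\theta}\langle u,w\rangle,\qquad(\ln Z)''=\operatorname{Var}_{Q_\theta}\langle u,w\rangle-1\in[-1,0].$$

Put $R=\sqrt{2\ln(2\ell/\eta)}/\gamma$. A union bound gives $Z(R)\ge1-\eta/4$, so $D$ differs from $\int_0^R(\ln Z)'\,d\theta$ by at most $\eta/3$.

Take $m=\lceil50R^2/\eta^2\rceil$ and independent $w_j\sim Q_{jR/m}$. The estimate $\frac Rm\sum_{j=1}^m\langle u,w_j\rangle$ of this integral has bias at most $R^2/(2m)\le\eta/100$ and variance at most $R^2/m\le\eta^2/50$. By Chebyshev's inequality it is within $\eta$ of $D$ with probability at least $0.9$.

The polyhedra $V-\theta u$ contain $V$ and have the same normals, so the proof of Theorem 4 applies to them unchanged. Draw each $w_j$ in this way with $\delta=1/(10m)$. □

### 4.3 Application to Truncated Gaussians

**Corollary 3.** *Let $V\subset\mathbb R^n$ be a polyhedron containing the open unit ball. Then $Q$ can be sampled to total variation distance $\delta$ with $O(n\ln(2n)\ln(2n/\delta))$ bounces in expectation, whatever the number of walls.*

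*Proof.* The uniform law on $(-n^{-1/2},n^{-1/2})^n$ has relative entropy $O(n\ln2n)$ with respect to $\Gamma$. Start from it, and apply Theorems 2 and 3(b). □

This is the setting of the quadratic and higher bounds quoted in Section 2.2. A bounce uses the normal of a wall, which a membership test does not reveal. Once $G$ is available, however, a bounce costs only $O(\ell)$ operations.

## 5 Sampling with Soft Boundaries

To admit training errors, [9] adds $\lambda>0$ to the diagonal of the kernel matrix. After normalisation, $G$ becomes $G_\lambda=(G+\lambda I)/(1+\lambda)$, and $n=\ell$.

This is Gaussian process classification with a probit likelihood. Under $Q$, the numbers $y_i\sqrt{1+\lambda}\,\langle a_i,w\rangle$ are distributed as the values of the process at the $x_i$, plus independent noise of variance $\lambda$, conditioned to have the signs $y_i$. Given these numbers, prediction is ordinary Gaussian process regression.

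**Corollary 4.** *For every normalised kernel, every labelling and every $\lambda>0$, the soft boundary posterior can be sampled to total variation distance $\delta$ in $\tilde O(\ell^2\sqrt{1+1/\lambda})$ expected operations, after one Cholesky factorisation of $G_\lambda$.*

*Proof.* The unit vector proportional to $\sum_i(G_\lambda^{-1}\mathbf 1)_ia_i$ can be computed in $O(\ell^2)$ operations. Its margin satisfies

$$\gamma^{-2}=\mathbf 1^TG_\lambda^{-1}\mathbf 1\le\ell(1+1/\lambda).$$

By the second bound in Theorem 4 there are $\tilde O(\ell\sqrt{1+1/\lambda})$ bounces in expectation, each costing $O(\ell)$. There are $\tilde O(1)$ new velocities, each costing $O(\ell^2)$. □

For comparison, the guarantee for the standard data augmentation sampler is $\tilde O(1+\|G\|/\lambda)$ sweeps of cost $O(\ell^2)$ each [1]. For a fixed kernel $\|G\|$ is typically of order $\ell$, so Corollary 4 saves a factor of order $\ell$ per sample.

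## 6 A Lower Bound

Suppose that an algorithm knows $n,\ell,\gamma$ and $u$, but learns about the examples only through *wall queries*. A query is a measurable function $\Psi:S^{n-1}\to\mathbb R\cup\{\infty\}$. The answer is the pair $(i,a_i)$ minimising $\Psi(a_i)$, with ties broken by index, or "none" if all values are infinite.

This model covers membership tests, requests for a misclassified or worst classified example, and requests for the next wall along a path. Our algorithm makes one query per bounce and one per round, and a constant expected number at the start.

**Theorem 5.** *There is $c>0$ such that the following holds for all large $\ell$, with $\gamma=\ell^{-1/2}$ and $n=8\ell+1$. For every randomised algorithm making at most $c/\gamma^2$ wall queries, there is a training set on which $u$ has margin $\gamma$ and the law of the output is at total variation distance at least $0.9$ from the posterior.*

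The proof is in Appendix B.3. By Markov's inequality, an algorithm that achieves distance $1/2$ on all such training sets needs $\Omega(1/\gamma^2)$ queries in expectation on one of them. In this regime both bounds of Theorem 4 are therefore optimal up to logarithms, although a large margin classifier is supplied for free.

## 7 Discussion and Conclusion

The ergodicity assumed for the kernel billiard can fail, but logarithmically many random velocities make it unnecessary. With the bumper law, the whole computation obeys a bound of perceptron type. The two quantities studied in [9] both acquire a computational meaning: in equilibrium, a round costs at most the square root of the effective VC dimension divided by the margin.

There are three limitations. For the mirror law we bound the number of rounds from any start of finite relative entropy, but the number of bounces only near equilibrium. Our bounds are polynomial in $1/\gamma$, so interior point methods remain preferable when the margin is extremely small. Finally, we have not analysed rounding errors.

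## A Geometry of the Billiard

### A.1 The Invariant Measure

*Proof of Lemma 1.* The free motion is a rotation of $\mathbb R^{2n}$ with period $2\pi$, and it preserves $\Gamma\otimes\Gamma$. The free orbits that are tangent to a wall, or that meet two walls at once, fill a set of dimension at most $2n-1$. We discard this null set.

Let $\Sigma^\pm$ be the set of $(w,v)$ with $w$ in the relative interior of a facet $i$ and $\pm\langle a_i,v\rangle>0$. Give these sets the flux measure $\nu$, which is surface measure weighted by $|\langle a_i,v\rangle|$ and by the density of $Q\otimes\Gamma$. This measure is finite.

By periodicity, a free orbit leaving $\Sigma^+$ reaches $\Sigma^-$ at a time in $(0,2\pi)$. In the coordinates (point of $\Sigma^+$, elapsed time), the measure $Q\otimes\Gamma$ on the union of these flights is $d\nu\,dt$. The same holds backwards from $\Sigma^-$, so the flight map is a $\nu$-preserving bijection up to null sets. The remaining orbits never bounce and form a set invariant under the rotation.

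Under $\nu$, the normal speed is independent of the other coordinates and has density $se^{-s^2/2}$. Equivalently, $e^{-s^2/2}$ is uniform on $(0,1)$. Both wall laws are therefore $\nu$-preserving bijections from $\Sigma^-$ to $\Sigma^+$.

The bouncing motion is thus the suspension of an invertible map preserving the finite measure $\nu$ on $\Sigma^+$. By Poincaré recurrence, the positive flight times almost surely sum to infinity in both directions. The suspension preserves $d\nu\,dt$. Its bounce rate is $\nu(\Sigma^+)$, which does not depend on $\sigma$. □

### A.2 The Size of a Bounce

*Proof of Lemma 2.* Let $s_0=\sqrt{2\ln2}$. For $|d|\le s_0$,

$$e^{-(s_0+d)^2/2}+e^{-(s_0-d)^2/2}=e^{-d^2/2}\cosh(s_0d).$$

The logarithm of the right side is concave in $d^2$, because $\tanh(x)/x$ decreases for $x>0$. It equals $0$ at $d=0$ and $\ln(17/16)$ at $d=s_0$. So the sum is at least $1$. Hence $s+s'<2s_0$ with $s,s'>0$ implies $e^{-s^2/2}+e^{-s'^2/2}>1$, and by (3) this excludes $s'=\sigma(s)$. □

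### A.3 Trapped Trajectories

*Proof of Theorem 1.* Number the examples so that $g=G_{12}\in(0,1)$ is the smallest entry of $G$, and let $E=\operatorname{span}(a_1,a_2)$. The first two constraints cut out a closed wedge $W\subset E$, generated by $a_2-ga_1$ and $a_1-ga_2$. For $i\ge3$,

$$\langle a_i,a_2-ga_1\rangle=G_{i2}-gG_{i1}\ge g(1-G_{i1})>0,$$

and likewise for the other generator. So there is $\beta>0$ with $\langle a_i,x\rangle\ge\beta|x|$ for all $x\in W$ and $i\ge3$.

Choose $\eta>0$ with $\beta\sqrt{1-\eta^2}>\eta$. Consider the nonempty open set of initial conditions whose components orthogonal to $E$ satisfy $|w_\perp|^2+|v_\perp|^2<\eta^2$. Reflections at walls 1 and 2 do not affect these components. Until another wall is hit, the orthogonal part of the position is therefore $w_\perp\cos t+v_\perp\sin t$, which has norm less than $\eta$. The part in $E$ lies in $W$ and has norm greater than $\sqrt{1-\eta^2}$. By the choice of $\eta$, no other wall is ever hit.

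The orthogonal part averages to zero. The average of the part in $E$ stays away from zero, since $W$ has angle less than $\pi$. On the other hand, Gaussian integration by parts gives $w_{\rm cm}=\sum_i\alpha_ia_i$, where $\alpha_i$ is the integral of the density of $Q$ over facet $i$. By linear independence all $\alpha_i$ are positive, and so $w_{\rm cm}\notin E$. □

## B Proofs

### B.1 A Second Order Bound for Optimal Transport

Let $Y\sim Q$. For a square integrable random vector $X$, let $T(X)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over all couplings. The functional $T$ is positively homogeneous and Lipschitz in $L^2$.

We use the theorems of Brenier and McCann in the following form [20, Chapters 2 and 4]. Suppose that $X$ has an everywhere positive density $p$. Then there is a convex function $\psi$ on $\mathbb R^n$, unique up to a constant, with $\nabla\psi(X)\sim Q$. We call it the *potential* of $X$. With $\psi^*$ its convex conjugate,

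$$T(X)=\mathbb E\langle X,\nabla\psi(X)\rangle=\mathbb E\psi(X)+\mathbb E\psi^*(Y),$$

and all terms are finite. Moreover $p=q(\nabla\psi)\det\nabla^2\psi$ almost everywhere. Here $q$ is the density of $Q$, and $\nabla^2\psi$ is the absolutely continuous part of the distributional Hessian.

**Lemma 4.** *Let $(X,U)$ be the sum of a square integrable random vector in $\mathbb R^{2n}$ and an independent $N(0,\varepsilon^2I)$ vector, where $\varepsilon>0$. Let $\psi$ be the potential of $X$. Then, as $h\to0$ from either side,*

$$T(X+hU)\ge T(X)+h\,\mathbb E\langle U,\nabla\psi(X)\rangle+\frac{h^2}2\big[2H(X,U)-3H(X)+H(Y)-n\ln2\pi\big]-o(h^2).$$

*Proof.* The density $f$ of $(X,U)$ is smooth and positive, and all the entropies are finite. Let $\bar v(x)$ and $C(x)$ be the mean and covariance of $U$ given $X=x$. The function $\bar v$ is smooth. Let $\psi_h$ be the potential of $X+hU$, normalised by $\psi_h(0)=\psi(0)$.

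*Step 1: $\psi_h\to\psi$ locally uniformly.* For $|h|\le1$ the densities of $X+hU$ are uniformly bounded below on each ball, and $\mathbb E|\nabla\psi_h(X+hU)|^2=\mathbb E|Y|^2$. So the gradients are bounded in $L^2$ on each ball. By convexity the $\psi_h$ are then uniformly Lipschitz on each ball.

Let $\tilde\psi$ be a locally uniform limit along a sequence $h\to0$. It is convex, hence almost surely differentiable at $X$, and so $\nabla\psi_h(X+hU)\to\nabla\tilde\psi(X)$ almost surely. Thus $\nabla\tilde\psi(X)\sim Q$, and $\tilde\psi=\psi$ by uniqueness.

*Step 2: separating the mean velocity.* Put $X_h=X+h\bar v(X)$. Coupling $X_h$ with $\nabla\psi(X)$ gives

$$T(X_h)\ge T(X)+h\,\mathbb E\langle U,\nabla\psi(X)\rangle.$$

Young's inequality gives $T(X_h)\le\mathbb E\psi_h(X_h)+\mathbb E\psi_h^*(Y)$, where $\psi_h(X_h)$ is integrable by conditional Jensen. Therefore

$$T(X+hU)-T(X_h)\ge\mathbb E\big[\psi_h(X+hU)-\psi_h(X_h)\big]=\mathbb E\,\Delta_h(X,U).$$

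Here

$$\Delta_h(x,v)=\psi_h(x+hv)-\psi_h(x+h\bar v)-h\langle\nabla\psi_h(x+h\bar v),v-\bar v\rangle\ge0,$$

with $\bar v=\bar v(x)$ and a measurable choice of subgradient where needed. The linear term has conditional mean zero given $X$.

*Step 3: the limit.* Let $0\le\chi\le1$ be smooth and compactly supported in $\mathbb R^{2n}$. For smooth $\psi_h$, Taylor's formula gives

$$\Delta_h=h^2\int_0^1(1-s)\,(v-\bar v)^T\,\nabla^2\psi_h\big(x+h\bar v+hs(v-\bar v)\big)\,(v-\bar v)\,ds.$$

For small $h$, the map $x\mapsto x+h\bar v(x)+hs(v-\bar v(x))$ is a diffeomorphism on a ball containing the relevant values of $x$. It tends smoothly to the identity, uniformly in $s$ and the relevant $v$. Changing variables and integrating by parts twice, we obtain

$$h^{-2}\iint\Delta_h\,\chi f\,dx\,dv=\int\psi_h\sum_{i,j}\partial_i\partial_jA_h^{ij}\,dx.$$

The matrix functions $A_h$ do not depend on $\psi_h$. They are supported in a fixed ball and converge in $C^2$ to

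$$A_0(x)=\tfrac12\int(v-\bar v)(v-\bar v)^T\chi f\,dv.$$

By mollification the identity holds for every finite convex $\psi_h$. By Step 1 its right side converges to the integral of $A_0$ against the distributional Hessian of $\psi$. The singular part of that Hessian is positive semidefinite and may be dropped. Since $\Delta_h\ge0$, letting $\chi\uparrow1$ yields

$$\liminf_{h\to0}h^{-2}\,\mathbb E\Delta_h\ge\tfrac12\,\mathbb E\operatorname{tr}\big(C(X)\nabla^2\psi(X)\big).$$

*Step 4: entropies.* Positive definite matrices satisfy $\operatorname{tr}(CM)\ge n+\ln\det C+\ln\det M$. The determinant equation for $\psi$ gives

$$\mathbb E\ln\det\nabla^2\psi(X)=H(Y)-H(X).$$

Gaussians maximise entropy for a given covariance, so

$$\mathbb E\ln\det C(X)\ge2\big(H(X,U)-H(X)\big)-n\ln(2\pi e).$$

Combining these with Steps 2 and 3 proves the lemma. □

### B.2 Contraction of Entropy

*Proof of Theorem 2.* We may assume that $K=\mathrm{KL}(\rho\|\Gamma)<\infty$. Run the motion for all $t\ge0$, and let the $j$-th bounce occur at time $t_j$, at wall $i_j$, with size $J_j$. At any fixed time there is almost surely no bounce. By (5) and (6), $\sum_{t_j\le t}J_j$ is integrable.

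Let $K_t\le K$ be the relative entropy of $w(t)$ with respect to $\Gamma$. Then

$$\begin{aligned}H(w(t),v(t))&=n\ln2\pi+\tfrac12\mathbb E\big(|w(t)|^2+|v(t)|^2\big)-K,\\ H(w(t))&=\tfrac n2\ln2\pi+\tfrac12\mathbb E|w(t)|^2-K_t,\\ H(Y)&=\tfrac n2\ln2\pi+\tfrac12\mathbb E|Y|^2-D.\end{aligned}\tag{7}$$

*Step 1: smoothing.* Let $\xi,\xi'\sim\Gamma$ be independent of each other and of the trajectory. Put

$$X_t=w(t)+\varepsilon(\xi\cos t+\xi'\sin t),\qquad U_t=v(t)+\varepsilon(\xi'\cos t-\xi\sin t).$$

Lemma 4 applies to $(X_t,U_t)$. Adding independent noise increases entropy, so the bracket in that lemma is at least

$$S_\varepsilon(t)=2H(w(t),v(t))-3H(X_t)+H(Y)-n\ln2\pi.$$

By (5) this function is bounded in $t$. It is also lower semicontinuous. For the first term this follows from (7) and Fatou's lemma. For the second, $t\mapsto X_t$ is continuous in $L^2$, and entropy is upper semicontinuous under $L^2$ convergence because relative entropy is weakly lower semicontinuous.

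*Step 2: the walls.* For $t\ge0$ and small $h$ of either sign with $t+h\ge0$, the equations of motion give

$$X_{t+h}=X_t\cos h+U_t\sin h+{\sum}'J_j\,a_{i_j}\sin|t+h-t_j|,$$

where $\sum'$ runs over the bounces between $t$ and $t+h$. Couple $X_{t+h}$ with the vector $Y$ that is optimal for $X_t+U_t\tan h$. Since $Y\in V$, we have $\langle a_i,Y\rangle\ge b_i$ for every $i$. Hence

$$T(X_{t+h})\ge\cos h\;T(X_t+U_t\tan h)+\beta_h,\qquad\beta_h=\mathbb E{\sum}'J_jb_{i_j}\sin|t+h-t_j|.\tag{8}$$

Define

$$B(t)=\mathbb E\sum_{t_j\le t}J_jb_{i_j}\sin(t-t_j),\qquad B_1(t)=\mathbb E\sum_{t_j\le t}J_jb_{i_j}\cos(t-t_j).$$

Both vanish when $V$ is a cone with all $b_i=0$. In general $B(t+h)=B(t)\cos h+B_1(t)\sin h+\beta_h$. By (8) and Lemma 4, the continuous function $F(t)=T(X_t)-B(t)$ therefore satisfies

$$F(t+h)\ge F(t)\cos h+L(t)\sin h+\tfrac12h^2S_\varepsilon(t)-o(h^2).\tag{9}$$

Here $L(t)=\mathbb E\langle U_t,\nabla\psi(X_t)\rangle-B_1(t)$, with $\psi$ the potential of $X_t$. Since $U_0$ is centred and independent of $X_0$, we have $L(0)=0$.

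*Step 3: integration in time.* Let $g\le S_\varepsilon$ be continuous, and let $\Phi''=g-F$. Adding (9) for $h$ and $-h$ shows that the lower second symmetric derivative of $F-\Phi$ is nonnegative at every $t>0$. By Schwarz's classical criterion, a continuous function with this property is convex. Thus $F''+F\ge g$ in the sense of measures. At $t=0$, (9) gives $F'(0+)\ge0$. Integrating by parts,

$$\int_0^{\pi/2}g(t)\cos t\,dt\le\Big[F'\cos t+F\sin t\Big]_{0+}^{\pi/2}\le F(\pi/2).$$

The function $S_\varepsilon$ is an increasing limit of such $g$, so the same bound holds for $S_\varepsilon$.

Now let $\varepsilon\to0$. The entropies $H(X_t)$ are uniformly bounded above, and $\limsup H(X_t)\le H(w(t))$. Fatou's lemma and the bound $T(X)\le\frac12\mathbb E|X|^2+\frac12\mathbb E|Y|^2$ give

$$\int_0^{\pi/2}\big[2H(w,v)-3H(w)+H(Y)-n\ln2\pi\big]\cos t\,dt\le\tfrac12\mathbb E|w(\tfrac\pi2)|^2+\tfrac12\mathbb E|Y|^2-B(\tfrac\pi2).\tag{10}$$

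*Step 4: cancellation.* Along a trajectory, $y(t)=\frac12|w(t)|^2$ satisfies $y''+y=|v|^2-\frac12|w|^2$ between bounces. At time $t_j$ its derivative jumps by $J_jb_{i_j}$. Integrate against $\cos t$ and use $\mathbb Ey'(0)=0$ to get

$$\tfrac12\mathbb E|w(\tfrac\pi2)|^2-B(\tfrac\pi2)=\int_0^{\pi/2}\mathbb E\big(|v|^2-\tfrac12|w|^2\big)\cos t\,dt.$$

Insert this and (7) into (10). All second moments and all multiples of $\ln2\pi$ cancel, leaving

$$\int_0^{\pi/2}(3K_t-2K-D)\cos t\,dt\le0.$$

Equivalently, $\int_0^{\pi/2}(K_t-D)\cos t\,dt\le\frac23(K-D)$. By (1) and the convexity of relative entropy, the left side is at least $\mathrm{KL}(\rho'\|Q)$. The right side equals $\frac23\mathrm{KL}(\rho\|Q)$. □

### B.3 Hidden Walls

*Proof of Theorem 5.* Let $a_i=\gamma u+\sqrt{1-\gamma^2}\,\zeta_i$, where the $\zeta_i$ are independent and uniform on the unit sphere of $u^\perp\cong\mathbb R^{8\ell}$. Write $w=w_0u+w'$ with $w'\perp u$.

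Version space contains every $w$ with $w_0>\sqrt\ell$ and $|\langle\zeta_i,w'\rangle|\le1$ for all $i$. Šidák's inequality [19] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For large $\ell$, and every choice of the $\zeta_i$, it gives

$$\Gamma(V)\ge\Gamma(w_0>\sqrt\ell)\cdot0.68^\ell\ge e^{-\ell}.$$

Let $\mathcal S=\{w:w_0\le2\sqrt\ell,\ |w'|^2\ge2\ell\}$. By Chernoff bounds, each of its two conditions fails with $\Gamma$-probability at most $e^{-2\ell}$. So $Q(\mathcal S\cap V)\ge1-2e^{-\ell}$ on every instance.

A fixed $w\in\mathcal S$ violates a random constraint with probability at least $\mathbb P(\langle\zeta_1,e\rangle\le-2/\sqrt\ell)$, where $e$ is a unit vector in $u^\perp$. As $\sqrt{8\ell}\,\langle\zeta_1,e\rangle$ converges in law to a standard Gaussian, this probability exceeds an absolute constant $p>0$ for large $\ell$.

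We finish with the counting argument familiar from sample compression. Fix the random seed of the algorithm. For $I\subseteq\{1,\dots,\ell\}$, let $w_I$ be its output when the queries are answered using only the walls in $I$. The vector $w_I$ is independent of the other walls. Removing walls that are never reported changes no answer, so the true output equals $w_I$ for some $I$ with $|I|\le c\ell$. Hence

$$\mathbb P(\text{output}\in\mathcal S\cap V)\le\sum_{j\le c\ell}\binom\ell j(1-p)^{\ell-j}\le\big[(\mathrm e/c)^c(1-p)^{1-c}\big]^\ell.$$

For small enough $c$ this tends to zero. After averaging over the seed, some instance satisfies the same bound. On that instance, the set $\mathcal S\cap V$ witnesses a total variation distance of $1-o(1)$. □

## Algorithm 1: The Billiard in Rounds

```
Input: G = A Aᵀ, starting point w from Lemma 3, number of rounds k
p ← A w
repeat k times
    q ← A g, with g ~ N(0, I)
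    τ ← arcsin(uniform on (0,1))
    while τ > 0
        t_i ← first positive zero of p_i cos t + q_i sin t, for each i
        j ← argmin t_i;   t ← min(t_j, τ)
        (p, q) ← (p cos t + q sin t,  q cos t − p sin t)
        τ ← τ − t
        if τ > 0:  q ← q + (σ(−q_j) − q_j) · (column j of G)
return the solution w of A w = p        (n = rank G)
```

## References

[1] F. Ascolani and G. Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. Preprint, 2025.

[2] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

[3] A. Chalkis, V. Fisikopoulos, M. Papachristou, and E. Tsigaridas. Truncated log-concave sampling for convex bodies with reflective Hamiltonian Monte Carlo. *ACM Transactions on Mathematical Software*, 49, 2023.

[4] B. Cousins and S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM Journal on Computing*, 47, 2018.

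[5] A. Eberle and F. Lörler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. Preprint, 2024.

[6] K. Gatmiry, J. Kelner, and S. Vempala. Sampling polytopes with Riemannian HMC: Faster mixing via the Lewis weights barrier. In *Conference on Learning Theory*, 2024.

[7] R. Gilad-Bachrach, A. Navot, and N. Tishby. Query by committee made real. In *Advances in Neural Information Processing Systems*, 2005.

[8] E. Gryazina and B. Polyak. Random sampling: Billiard walk algorithm. *European Journal of Operational Research*, 238, 2014.

[9] R. Herbrich, T. Graepel, and C. Campbell. Bayesian learning in reproducing kernel Hilbert spaces. Technical Report TR 99-11, Technical University of Berlin, 1999.

[10] S. Kerckhoff, H. Masur, and J. Smillie. Ergodicity of billiard flows and quadratic differentials. *Annals of Mathematics*, 124, 1986.

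[11] Y. Kook and S. Vempala. Faster logconcave sampling from a cold start in high dimension. Preprint, 2025.

[12] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.

[13] S. Mitra, V. Srinivasan, X. Wang, and A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. Preprint, 2026.

[14] P. Monmarché and L. Wang. On the entropic convergence for piecewise deterministic samplers: Speedup and obstruction. Preprint, 2026.

[15] A. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[16] OpenAI. Ergodicity of triangular billiards with an irrational angle. Preprint, 2026.

[17] A. Pakman and L. Paninski. Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. *Journal of Computational and Graphical Statistics*, 23, 2014.

[18] P. Ruján. Playing billiard in version space. *Neural Computation*, 9, 1997.

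[19] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.

[20] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
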